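# One Scenario from One Inequality: A Short Proof and a Correction of the Optimal-Scenario Theorem for Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Homem-de-Mello, Valencia, Lagos, and Lagos that a two-stage stochastic program with fixed recourse and fixed costs can be solved with a single scenario. When the technology matrix is deterministic, we prove it by one application of the triangle inequality. The proof uses no convexity, subdifferentials or optimality conditions, and it shows in addition that *every* solution of the one-scenario problem solves the stochastic one. The original statement also allows a random technology matrix, which it replaces by its mean. In that generality the statement is false, as a small newsvendor model shows. We determine exactly for which laws of the matrix the statement holds, and the same short proof covers all of them. For arbitrary laws, we prove that the conclusion is restored by a correction of rank at most one to the mean matrix. Thus an optimal scenario exists under the original assumptions.

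## 1 Introduction

A recurring question in stochastic optimization is how few scenarios are needed to reproduce an optimal decision. We consider it for two-stage programs with fixed recourse and fixed costs,

$$\min_{z\in Z}\ F(z):=\mathbb E[G(z,\xi)],\qquad G(z,\xi):=f(z)+Q(z,\xi). \tag{1}$$

Here $Z\subseteq\mathbb R^n$, the function $f$ is real-valued on $Z$, and $\xi=(h,T)$ consists of a random vector $h\in\mathbb R^m$ and a random $m\times n$ technology matrix $T$. The second-stage cost is

$$Q(z,\xi):=v(h-Tz),\qquad v(r):=\min\{q^\top y:\ Wy=r,\ y\ge 0\}, \tag{2}$$

with $W$ and $q$ deterministic. Given a solution $z^*$ of (1), a pair $\xi^*=(h^*,T^*)$ is called an *optimal scenario* if

$$z^*\in\operatorname*{argmin}_{z\in Z}\ G(z,\xi^*). \tag{3}$$

The main result of Homem-de-Mello, Valencia, Lagos, and Lagos (2024, Theorem 1), henceforth HVLL, concerns the case where $f$ and $Z$ are convex and the dual feasible set of (2) is non-empty and bounded. It asserts that (3) holds for

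$$T^*:=\mathbb E[T],\qquad h^*:=T^*z^*, \tag{4}$$

so that the one-scenario problem returns $z^*$ whenever its solution is unique. The argument computes the subdifferential of $Q$ from the dual vertices, interchanges subdifferential and expectation, applies the sum rule, and compares the normal-cone optimality conditions of the two problems. We know of no other proof.

In this paper we replace all of those steps by the inequality $v(r+r')\le v(r)+v(r')$. There is one caveat: *the statement of HVLL is false for general random $T$, so it cannot be proved exactly as printed.* What we prove is the following.

- The scenario (4) is optimal whenever $\mathbb E[v(Td)]=v(\mathbb E[T]d)$ for all $d$, and in particular whenever $T$ is deterministic (Theorem 1). Convexity is not needed, and the conclusion is stronger than (3).
- For every law of $T$ that violates this identity, the statement of HVLL has a counterexample (Proposition 1).
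- Under the assumptions of HVLL alone, an optimal scenario with $h^*=T^*z^*$ always exists, and $T^*$ can be taken to differ from $\mathbb E[T]$ by a matrix of rank at most one (Theorem 2).

The ingredients are classical. Subadditivity of value functions is a basic tool in integer programming (see, e.g., Blair and Jeroslow, 1982), and Birge and Wets (1989) use sublinearity to bound recourse functions from above. For deterministic $T$, the vector $Tz$ is the *tender* of Nazareth and Wets (1983), whose relation to certainty equivalents is examined by Nazareth (1984). The separation step in Theorem 2 is the bounded-steepness argument of Gale (1967).

More recently, Schutte, Veviurko, Postek, and Yorke-Smith (2025) and Er and Liu (2025) have shown that an optimal scenario may fail to exist if the deterministic entries of $h$ must keep their values. The obstruction found here is different, since it persists when every entry of $h^*$ is free.

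Section 2 presents the counterexample. Section 3 contains the short proof, followed by the treatment of arbitrary technology matrices. Section 4 gives a consequence for inexact forecasts, and Section 5 concludes.

## 2 A motivating example: the newsvendor with two suppliers

Consider a newsvendor with a reliable and an unreliable supplier, in the spirit of Dada, Petruzzi, and Schwarz (2007). The first charges 4 per unit ordered and always delivers. The second charges 1 per unit ordered and delivers a fraction $\tau$ of the order, where $\tau$ is uniform on $\{0,1\}$. Demand $h$ is uniform on $\{1,2\}$ and independent of $\tau$, and each unit of shortage costs 8. Writing $[a]_+:=\max\{a,0\}$, we have

$$Z=\mathbb R^2_+,\qquad f(z)=4z_1+z_2,\qquad T=(1,\tau),\qquad v(r)=8[r]_+ .$$

This is (2) with $W=(1,-1)$ and $q=(8,0)^\top$. The dual feasible set is $[0,8]$, and all the assumptions of Theorem 1 of HVLL hold.

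With $s:=z_1+z_2$, the expected cost is

$$F(z)=\big(3z_1+2[1-z_1]_++2[2-z_1]_+\big)+\big(s+2[1-s]_++2[2-s]_+\big).$$

The first bracket has slopes $-1,1,3$, so its unique minimizer is $z_1=1$. The second has slopes $-3,-1,1$, so its unique minimizer is $s=2$. Hence $z^*=(1,1)$ is the unique solution of (1). Formula (4) gives $T^*=(1,\tfrac12)$ and $h^*=\tfrac32$, and then

$$G\big((0,3),\xi^*\big)=3<5=G(z^*,\xi^*).$$

So (3) fails. No other choice of $h^*$ helps, because $(0,3)$ and $z^*$ have the same image under $\mathbb E[T]$ and the former is cheaper.

Changing the matrix does help. For $T^*=(1,\tfrac14)$ and $h^*=\tfrac54$, the one-scenario objective is $4w+8[\tfrac54-w]_+$ with $w=z_1+z_2/4$, and $z^*$ is one of its minimizers.

In this model, however, no optimal scenario has *only* solutions of (1) as minimizers. Indeed, suppose that (3) holds, and take $d\neq0$ with $T^*d=0$. The function $t\mapsto G(z^*+td,\xi^*)$ is affine. It has a local minimum at $t=0$, since $z^*$ is interior to $Z$, and so it is constant.

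## 3 Optimality of a single scenario

Throughout, $T$ and each $Q(z,\xi)$, $z\in Z$, are taken to be integrable, so that (1) and (4) are well defined. We use the same assumption on the second stage as HVLL.

**Assumption 1.** *The set $U:=\{u\in\mathbb R^m: W^\top u\le q\}$ is non-empty and bounded.*

Linear programming duality then gives $v(r)=\max_{u\in U}u^\top r$. In particular, $v$ is finite and positively homogeneous, and

$$v(0)=0,\qquad v(r+r')\le v(r)+v(r'). \tag{5}$$

The condition under which $T$ may be replaced by its mean is

$$\mathbb E[v(Td)]=v(\mathbb E[T]d)\qquad\text{for all } d\in\mathbb R^n. \tag{6}$$

It is trivially true when $T$ is deterministic. By homogeneity, it also holds when $T$ is a fixed matrix times a non-negative random yield. It places no restriction on $h$, or on the dependence between $h$ and $T$.

We can now give the main result. Neither $f$ nor $Z$ needs to be convex.

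**Theorem 1.** *Suppose that Assumption 1 and condition (6) hold. Let $z^*$ solve (1), and define $\xi^*$ by (4). Then*

$$0\ \le\ F(z)-F(z^*)\ \le\ G(z,\xi^*)-G(z^*,\xi^*)\qquad\text{for all } z\in Z. \tag{7}$$

*Hence $z^*$ solves the one-scenario problem, and every solution of that problem solves (1). If that solution is unique, it equals $z^*$.*

*Proof.* Since $h-Tz=(h-Tz^*)+T(z^*-z)$, the triangle inequality (5) gives

$$Q(z,\xi)-Q(z^*,\xi)\le v\big(T(z^*-z)\big). \tag{8}$$

By (6), the right-hand side has expectation $v(h^*-T^*z)=Q(z,\xi^*)$, while $Q(z^*,\xi^*)=v(0)=0$. Taking expectations in (8) and adding $f(z)-f(z^*)$ therefore gives the second inequality in (7). The first is the optimality of $z^*$. The remaining assertions are read off from (7). □

When $T$ is deterministic, the proof uses nothing about $v$ beyond (5). It therefore applies also to mixed-integer recourse with finite $v$. In that case $v$ is subadditive because the sum of feasible solutions for $r$ and $r'$ is feasible for $r+r'$. Moreover $v(0)=0$, because $y=0$ is feasible and $v(0)\le 2v(0)$.

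### 3.1 The condition cannot be weakened

The next result shows that Theorem 1 covers every law of $T$ for which the statement of HVLL is valid.

**Proposition 1.** *Fix $W$ and $q$ satisfying Assumption 1, and a law of $T$ that violates (6). Take $h=0$. Then there exist a linear function $f$ and a segment $Z$ such that problem (1) and the one-scenario problem defined by (4) have unique solutions, and these are different.*

*Proof.* Let $d$ violate (6), so that $d\ne0$. By Jensen's inequality we can choose $a$ with

$$v(\mathbb E[T]d)<a<\mathbb E[v(Td)].$$

Set $Z:=\{-td:0\le t\le1\}$ and $f(z):=a\,d^\top z/\|d\|^2$. Then $F(-td)=t\,(\mathbb E[v(Td)]-a)$ is minimized only at $t=0$, so $z^*=0$ and $h^*=0$. On the other hand, $G(-td,\xi^*)=t\,(v(\mathbb E[T]d)-a)$ is minimized only at $t=1$. □

Condition (6) also locates the gap in the original argument. The passage from equation (30) to equation (31) of HVLL treats $\mathbb E[T^\top u]$ as a point of $\mathbb E[T]^\top U$, although the dual solution $u\in U$ depends on $T$. Over all random vectors $u$ with values in $U$, the largest value of $d^\top\mathbb E[T^\top u]$ is $\mathbb E[v(Td)]$. The support function of the compact convex set $\mathbb E[T]^\top U$ is $d\mapsto v(\mathbb E[T]d)$. So the inclusion holds for all such $u$ exactly when (6) does.

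Strict convexity of $f$ does not remove the difficulty. Let $Z=[0,1]$, $f(z)=(z-1)^2$, $v(r)=|r|$ and $h=0$, and let $T=\pm1$ with equal probabilities. Then $F(z)=(z-1)^2+z$ is minimized at $\tfrac12$, whereas the one-scenario problem with $T^*=\mathbb E[T]=0$ has the unique solution $1$. This example also refutes Corollary 1 of HVLL, according to which the second stage can be ignored when $\mathbb E[T]=0$.

### 3.2 The case of an arbitrary technology matrix

Although formula (4) may fail, the existence of an optimal scenario does not depend on (6).

**Theorem 2.** *Suppose that Assumption 1 holds and that $f$ and $Z$ are convex. Let $z^*$ solve (1). Then there is a matrix $T^*$ with $\operatorname{rank}(T^*-\mathbb E[T])\le1$ such that $\xi^*:=(T^*z^*,T^*)$ satisfies (3). If the corresponding one-scenario problem has a unique solution, it equals $z^*$.*

*Proof.* If $U=\{0\}$, then $Q\equiv0$ and we take $T^*=\mathbb E[T]$. Otherwise fix $u\in U$ with $u\neq0$, and let $L:=\mathbb E\|T\|\cdot\max_{u'\in U}\|u'\|$. Taking expectations in (8), which does not rely on (6), and using the optimality of $z^*$, we obtain

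$$f(z)\ge f(z^*)-L\|z-z^*\|\qquad\text{for all } z\in Z.$$

Thus the non-empty convex sets

$$\{(z,t)\in Z\times\mathbb R:\ t\ge f(z)\}\qquad\text{and}\qquad\{(z,t)\in\mathbb R^n\times\mathbb R:\ t<f(z^*)-L\|z-z^*\|\}$$

are disjoint, and so some hyperplane separates them (Rockafellar, 1970, Theorem 11.3). It contains $(z^*,f(z^*))$, which lies in the closure of both sets. It is not vertical, because the second set projects onto all of $\mathbb R^n$. Its slope $g$ therefore satisfies

$$f(z)\ge f(z^*)+g^\top(z-z^*)\qquad\text{for all } z\in Z. \tag{9}$$

Define

$$T^*:=\mathbb E[T]+\frac{u\,\big(g^\top-u^\top\mathbb E[T]\big)}{\|u\|^2},$$

so that $u^\top T^*=g^\top$. Since $v(r)\ge u^\top r$ for every $r$, inequality (9) gives, for all $z\in Z$,

$$G(z,\xi^*)=f(z)+v\big(T^*(z^*-z)\big)\ \ge\ f(z)+g^\top(z^*-z)\ \ge\ f(z^*)=G(z^*,\xi^*).\qquad\square$$

In the model of Section 2 we have $g=(4,1)^\top$, and the choice $u=4$ produces the matrix $T^*=(1,\tfrac14)$ found there. That model also shows that no choice of scenario can upgrade Theorem 2 to the stronger conclusion (7). Note that the correction may alter deterministic entries of $T$, just as (4) may alter deterministic entries of $h$.

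## 4 Inexact pointwise forecasts

An optimal scenario depends on $z^*$, so in practice it can only be approximated. Inequality (7) bounds the cost of the approximation directly.

**Corollary 1.** *Suppose that Assumption 1 holds and that $T$ is deterministic. Let $z^*$ solve (1) and let $h^*:=Tz^*$. If $\hat z$ minimizes $G(\cdot,\hat\xi)$ over $Z$ for a forecast $\hat\xi=(\hat h,T)$, then*

$$F(\hat z)-F(z^*)\le \operatorname{diam}(U)\,\|\hat h-h^*\|.$$

*Proof.* Let $e:=\hat h-h^*$ and $\xi^*:=(h^*,T)$. By (5) and the optimality of $\hat z$,

$$G(\hat z,\xi^*)\le G(\hat z,\hat\xi)+v(-e)\le G(z^*,\hat\xi)+v(-e)=G(z^*,\xi^*)+v(e)+v(-e).$$

Since $v(e)+v(-e)=\max_{u,u'\in U}(u-u')^\top e\le\operatorname{diam}(U)\|e\|$, the claim follows from (7). □

With contextual information, the corollary applies to each conditional distribution of $h$. A forecast that is within $\delta$ of the scenario (4) in every context thus loses at most $\operatorname{diam}(U)\,\delta$ in expected cost. An estimate of this form underlies Theorem 4 of HVLL, where it is derived for a linear first stage from the Lipschitz stability of solutions of linear programs.

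## 5 Conclusions

The one-scenario property comes from the triangle inequality. With a deterministic technology matrix, moving from $z^*$ to $z$ raises the recourse cost of every scenario by at most $v(Tz^*-Tz)$, and this bound is itself the recourse cost of a single scenario. For a random matrix, the same argument justifies using the mean under condition (6), and that condition is necessary. When it fails, an optimal scenario still exists for convex problems, but the matrix must be chosen together with the right-hand side.

## References

Birge, J. R. and Wets, R. J.-B. (1989). Sublinear upper bounds for stochastic programs with recourse. *Mathematical Programming* 43, 131–149.

Blair, C. E. and Jeroslow, R. G. (1982). The value function of an integer program. *Mathematical Programming* 23, 237–273.

Dada, M., Petruzzi, N. C., and Schwarz, L. B. (2007). A newsvendor's procurement problem when suppliers are unreliable. *Manufacturing & Service Operations Management* 9, 9–32.

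Er, C. and Liu, M. (2025). Decision-focused bias correction for fluid approximation. arXiv:2512.15726.

Gale, D. (1967). A geometric duality theorem with economic applications. *Review of Economic Studies* 34, 19–24.

Homem-de-Mello, T., Valencia, J., Lagos, F., and Lagos, G. (2024). Forecasting outside the box: Application-driven optimal pointwise forecasts for a class of two-stage stochastic programs. arXiv:2411.03520. Statement and equation numbers refer to the version with this title.

Nazareth, J. L. (1984). Algorithms based upon generalized linear programming for stochastic programs with recourse. IIASA Working Paper.

Nazareth, J. L. and Wets, R. J.-B. (1983). Algorithms for stochastic programs: The case of nonstochastic tenders. IIASA Working Paper WP-83-5.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schutte, N., Veviurko, G., Postek, K., and Yorke-Smith, N. (2025). Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.
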